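# Every subexponential rate is a target-dependent universal rate of ERM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal learning theory typically shows that only a few learning rates are possible. For agnostic binary classification by *Empirical Risk Minimization* (ERM), Hanneke and Xu (2025) state such a result for each fixed target function: the rate is $e^{-n}$, $o(n^{-1/2})$, or arbitrarily slow.

We show that this target-dependent trichotomy is false, and that no finite list can replace it. For *every* nonincreasing $R(n)\to0$ with $R(n)=e^{-o(n)}$, we construct a countable class and a target whose exact rate is $R$. The lower bound holds at all large sample sizes and for every tie-breaking rule. Conversely, on countable instance spaces, these and $e^{-n}$ are the only rates that can be attained at all large sample sizes. A continuum already appears in VC dimension at most three, where $o(n^{-\alpha})$ is an exact rate for every $\alpha>1/2$. We also give a counterexample to the Bayes-dependent characterization in the same work.

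## 1. Introduction

A PAC bound controls the worst distribution separately at each sample size. The universal framework of Bousquet et al. (2021) fixes the distribution first and follows its learning curve as the sample grows. Its characteristic results are gap theorems. For example, the optimal realizable rate of a concept class is exponential, linear or arbitrarily slow, with nothing in between.

Hanneke and Xu (2024) carried this program over to ERM in the realizable setting, and Hanneke and Xu (2025) treated the agnostic setting. When all distributions are allowed, the agnostic rate of ERM is $e^{-n}$ for finite classes, $o(n^{-1/2})$ for infinite VC classes, and arbitrarily slow otherwise. A single hard target can determine this rate, so both works also consider the finer problem in which the target $h^*$ is fixed. For the agnostic case, Hanneke and Xu (2025) state that the same three rates are again the only possibilities. In particular, any guarantee of order $n^{-1/3}$ would improve automatically to $o(n^{-1/2})$, and any guarantee of order $1/n$ to $e^{-n}$. We examine whether such improvements exist.

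**Question 1.** *Which functions occur as the agnostic universal rate of ERM for a fixed target?*

### 1.1 Notations and preliminaries

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, and let $P$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $P_{\mathcal X}$. Write $\mathrm{er}_P(h)=P(h(x)\ne y)$. Given $S_n=\{(x_i,y_i)\}_{i=1}^n\sim P^n$, an *empirical minimizer* is a concept in $\mathcal H$ with the fewest mistakes on $S_n$. An ERM algorithm $\hat h_n$ always returns one.

A *rate function* is a nonincreasing $R:\mathbb N\to(0,1]$ tending to zero, extended by $R(x)=R(\lceil x\rceil)$. It is *subexponential* if $\log(1/R(n))=o(n)$. Apart from the terms "gap" and "tight", the next two definitions are those of Hanneke and Xu (2025).

**Definition 1 (Excess risk).** The *excess* of $h$ is $\mathrm{er}_P(h)-\inf_{g\in\mathcal H}\mathrm{er}_P(g)$, and $\mathcal E(n,P)$ is the expected excess of $\hat h_n$. We say that $P$ *has a gap* if the positive excesses in $\mathcal H$ are bounded away from zero. We say that $P$ is *centered at* $h^*$ if $h^*$ has excess zero and $\inf_{h\in\mathcal H}P_{\mathcal X}(h\neq h^*)=0$. The set of these distributions is $\mathcal P_{h^*}$.

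If $h^*\in\mathcal H$, then $\mathcal P_{h^*}$ consists of all distributions under which $h^*$ is a best concept in the class.

**Definition 2 (Universal rates of ERM).** Under a family $\mathcal P$ of distributions, $\mathcal H$ has:

- *rate $R$*, if for each $P\in\mathcal P$ there are $C,c>0$ such that $\mathcal E(n,P)\le CR(cn)$ for all $n$ and all ERM algorithms;
- *exact rate $R$*, if in addition some $P\in\mathcal P$, some ERM algorithm and some $C,c>0$ satisfy $\mathcal E(n,P)\ge CR(cn)$ for infinitely many $n$;
- *tight rate $R$*, if moreover this lower bound holds for all large $n$;
- *exact rate $o(R)$*, if always $\mathcal E(n,P)=o(R(n))$, while for each $T=o(R)$ some $P\in\mathcal P$ and some ERM algorithm satisfy $\mathcal E(n,P)\ge T(n)$ infinitely often;
- *arbitrarily slow rates*, if the lower bound in the second item holds for every $R\to0$.

An *infinite eluder sequence centered at $h$* is a sequence $x_1,x_2,\dots$ such that, for each $k$, some concept agrees with $h$ on $x_1,\dots,x_{k-1}$ but not on $x_k$. An *infinite VC-eluder sequence centered at $h$* is a sequence of sets $E_k$ with $|E_k|=k$, each shattered by the concepts that agree with $h$ on $E_1\cup\dots\cup E_{k-1}$.

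Every class on a countable space is universal Glivenko–Cantelli (UGC): empirical errors converge uniformly to true errors under every distribution (Lemma 15).

### 1.2 Related works

**Universal learning.** The closest work is Hanneke and Xu (2025), whose statements we recall in Section 2. Hanneke and Moran (2026) subsequently showed that the optimal agnostic rates, over all learners and all distributions, are $e^{-n}$, $e^{-o(n)}$, $o(n^{-1/2})$ and arbitrarily slow. There $e^{-o(n)}$ is a single category, in which every subexponential rate can be beaten. Here each subexponential function is the exact rate of its own problem. Infinitely many universal rates were found earlier by Attias et al. (2024) for regression with the absolute loss, where errors can have arbitrarily small magnitude. We borrow two standard devices from this literature: classes built from growing finite blocks (for example, Hanneke and Xu, 2024, Example 15), and lower bounds along sparse sample sizes (Antos and Lugosi, 1998; Bousquet et al., 2021).

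**Fast and slow rates of ERM.** Ranges of exponents are familiar under quantitative noise conditions (Tsybakov, 2004). The family $\mathcal P_{h^*}$ is defined without any such parameter. It is standard that a gap gives exponential rates; see Hanneke and Xu (2025) and, for the squared loss, Høgsgaard et al. (2026). Hendel and Feder (2024) study the corresponding error exponents. Mendelson (2008) showed that multiple risk minimizers lead to uniform lower bounds of order $n^{-1/2}$ for ERM. In our constructions, multiple minimizers are instead what makes fast universal rates possible.

## 2. Main Results

Hanneke and Xu (2025) use two conditions on a pair $(\mathcal H,h^*)$.

**Condition 1.** Every $P\in\mathcal P_{h^*}$ has a gap.

**Condition 2.** For every $P\in\mathcal P_{h^*}$ there is $\epsilon>0$ such that the concepts with excess in $(0,\epsilon]$ form a class of finite VC dimension.

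Their target-dependent theorem concerns UGC classes. It asserts exact rate $e^{-n}$ under Condition 1, exact rate $o(n^{-1/2})$ if only Condition 2 holds, and arbitrarily slow rates if Condition 2 fails. Our first result shows that the last case alone contains every subexponential rate.

**Theorem 3 (Every subexponential rate occurs).** *Let $R$ be any subexponential rate function. There are a countable class $\mathcal H$ on a countable space and a target $h^*\in\mathcal H$ such that:*

- *$\mathcal H$ has rate $R$ under $\mathcal P_{h^*}$;*
- *for one $P_0\in\mathcal P_{h^*}$, every ERM algorithm satisfies $\mathcal E(n,P_0)\ge R(n)/200$ for all large $n$;*
- *Conditions 1 and 2 both fail.*

Thus $1/\log n$, $n^{-1/3}$, $n^{-1/2}$, $n^{-7}$, $e^{-\sqrt n}$ and $e^{-n/\log n}$ are all tight rates. No regularity beyond monotonicity is needed. The next theorem shows that the restriction to subexponential functions reflects a real gap.

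**Theorem 4 (Exponential or subexponential).** *Let $\mathcal X$ be countable, and let $\mathcal H$ and $P$ be arbitrary. If $P$ has a gap, there are $C,c>0$ such that every ERM algorithm satisfies $\mathcal E(n,P)\le Ce^{-cn}$. Otherwise some ERM algorithm satisfies $\log(1/\mathcal E(n,P))=o(n)$.*

Together, these answer Question 1 for tight rates on countable spaces.

**Corollary 5 (All target-dependent rates).** *A rate function $R$ is the tight rate of some class under some $\mathcal P_{h^*}$ on a countable space if and only if $\log(1/R(n))$ is $\Theta(n)$ or $o(n)$.*

The classes in Theorem 3 have infinite VC dimension. Bounding the dimension does not restore the trichotomy.

**Theorem 6 (A continuum for VC classes).** *For every $\alpha>1/2$ there are a countable class $\mathcal H$ on a countable space, with $\mathrm{VC}(\mathcal H)\le3$, and a target $h^*\in\mathcal H$ such that $\mathcal H$ has exact rate $o(n^{-\alpha})$ under $\mathcal P_{h^*}$.*

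Hanneke and Xu (2025) also group distributions by a Bayes-optimal classifier $h$. They assert exact rate $o(n^{-1/2})$ whenever there is an infinite eluder sequence, but no infinite VC-eluder sequence, centered at $h$. This upper bound fails.

**Theorem 7 (Bayes-dependent counterexample).** *There are a countable class on a countable space and a classifier $h$ with these two combinatorial properties, such that the class has arbitrarily slow rates under the distributions for which $h$ is Bayes-optimal.*

| Category | Stated by Hanneke and Xu (2025) | This paper |
|---|---|---|
| Condition 1 holds | $e^{-n}$ | criterion confirmed on countable spaces |
| Only Condition 2 holds | exactly $o(n^{-1/2})$ | can be exactly $o(n^{-\alpha})$, for any $\alpha>1/2$ |
| Condition 2 fails | arbitrarily slow | can be exactly any subexponential $R$ |
| Eluder but no VC-eluder sequence at the Bayes classifier | exactly $o(n^{-1/2})$ | can be arbitrarily slow |

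*Table 1: Comparison of target-dependent and Bayes-dependent rates.*

The target-independent trichotomy of Hanneke and Xu (2025) is not affected. Their target-dependent lower bounds pass from the failure of a condition to an eluder or VC-eluder sequence centered at $h^*$. As their own Example 1 shows, the sequence may instead be centered at a second target of the same distribution. Redistributing mass along it need not keep $h^*$ optimal. Our constructions exploit this constraint.

## 3. Targets that pin the distribution

In this section we build a class for which the optimality of $h^*$ forces either a gap or a prescribed value of $P(x,1)-P(x,0)$ at every point, up to one common factor.

Identify a classifier with the set $D$ on which it equals $1$. Define its *weight* and *score* by
$$w_P(D)=\sum_{x\in D}\big(P(x,1)-P(x,0)\big),\qquad W(D)=\sum_{i=1}^n(2y_i-1)\mathbb 1\{x_i\in D\}.$$
Then $\mathrm{er}_P(D)=P(y=1)-w_P(D)$, and the empirical minimizers are the members of largest score.

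Let $\varepsilon_k=100^{-k}$, and let $d_1,d_2,\dots$ be positive multiples of $100$, to be chosen later. The space $\mathcal X$ is the disjoint union of $U=\{u_1,u_2,\dots\}$ and blocks $\mathcal X_k=A_k\sqcup B_k$, where $|A_k|=|B_k|=d_k$. The *reference weight* is
$$w_0(x)=\varepsilon_k/d_k\ \text{ on }A_k,\qquad w_0(x)=-\varepsilon_k/d_k\ \text{ on }B_k,\qquad w_0(x)=0\ \text{ on }U .$$
A subset of $\mathcal X_k$ is *balanced* if it has equally many points in $A_k$ and $B_k$. Fix $A_k'\subset A_k$ and $B_k'\subset B_k$ of size $d_k/100$. The *skeleton* $\mathcal K$ consists of:

- $\mathcal X$, $\emptyset$ and the singletons $\{u_j\}$;
- the pairs $\{a,b\}$ with $a\in A_k$, $b\in B_k$, for $k\ge1$;
- the *links* $A_k'\cup B_{k+1}$ and $B_k'\cup A_{k+1}$, for $k\ge1$.

All these sets have reference weight zero. Call $\mathcal H\supseteq\mathcal K$ *admissible* if each point lies in finitely many members, and $w_0(D)\le0$ for all $D\in\mathcal H$, with strict inequality for some $D$. For admissible classes, the target is always $h^*=\mathcal X$, the all-ones classifier.

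**Lemma 8 (Pinning).** *Let $\mathcal H$ be admissible. Every $P\in\mathcal P_{h^*}$ either has a gap or satisfies $w_P=tw_0$ for some $t\in(0,50)$. Conversely, every $P$ with $w_P=tw_0$ and $t>0$ lies in $\mathcal P_{h^*}$, and the excess of $D$ is then $-tw_0(D)$.*

*Proof.* The converse is immediate. Let $P\in\mathcal P_{h^*}$, so that $w_P(D)\le w_P(\mathcal X)$ for all members $D$. Taking $D=\emptyset$ gives $w_P(\mathcal X)\ge0$.

Suppose $w_P(\mathcal X)>0$. Choose a finite set whose complement has probability below $w_P(\mathcal X)/2$. Only finitely many members meet it, and all others have excess at least $w_P(\mathcal X)/2$. Hence $P$ has a gap.

Suppose $w_P(\mathcal X)=0$. Each singleton, pair or link in $\mathcal K$ is a part of some partition of $\mathcal X$ into members of $\mathcal K$. Indeed, for a link, first add the other link with the same index; then complete the partition by matchings within blocks and by singletons of $U$. The weights of the parts are nonpositive and sum to zero, so each is zero.

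The singletons now give $w_P=0$ on $U$. The pairs give $w_P=t_kw_0$ on $\mathcal X_k$, and the links give $t_k=t_{k+1}=:t$. A member of negative reference weight forces $t\ge0$, and $2t/99=\sum_x|w_P(x)|\le1$. If $t=0$, all excesses vanish and $P$ has a gap. ∎

When $w_P=tw_0$, we regard $P$ as a mixture. *Clean* examples have mass $t|w_0(x)|$ at $x$, with label $1$ on $A_k$ and $0$ on $B_k$. The remaining mass consists of *noise* examples with fair labels. The noise can be located anywhere, so our upper bounds must hold for every placement of it. A first consequence takes only a few lines.

**Example 1 (No gap, but nearly exponential rates).** Let $R$ be subexponential, and choose $d_k$ with $1/d_k\le2^{-k}\inf_nR(n)e^{\varepsilon_k^3n}$. Add to $\mathcal K$ one singleton $\{b_k\}\subset B_k$ for each $k$. Condition 1 fails, and the VC dimension is at most three by Lemma 17.

Let $w_P=tw_0$ with $t>0$. If $\{b_k\}$ is an empirical minimizer, comparison with the pairs $\{a,b_k\}$ gives $W(A_k)\le0$. By Hoeffding's inequality,
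$$\mathcal E(n,P)\le\sum_k d_k^{-1}e^{-t^2\varepsilon_k^2n/2}.$$
Terms with $\varepsilon_k\le t^2/2$ are at most $2^{-k}R(n)$, and the finitely many others decay exponentially. Distributions with a gap are covered by Theorem 4. So this class has rate $R$ under $\mathcal P_{h^*}$.

## 4. Subexponential rates

In this section we prove Theorem 3. The proofs of the two lemmas are deferred to Appendix A.

Fix a subexponential $R$. We choose $N_1,d_1,N_2,d_2,\dots$ in this order, with $N_0=1$. Let $N_k>N_{k-1}$ be a power of two such that, for all $n\ge N_k$,
$$R(n)\le\frac{\varepsilon_{k+2}}8,\qquad e^{-\varepsilon_{k+2}^3n}\le\frac{R(n)}n,\qquad \varepsilon_{k+2}^3n\ge1+\sum_{i<k}d_i. \tag{1}$$
Put $\rho_k=R(N_k)$, and let $d_k$ be a multiple of $100$ such that
$$\rho_kd_k\ge N_k,\qquad d_k^{N_k}e^{-\rho_k^3n}\le\frac{R(n)}n\quad\text{for all }n\ge\rho_kd_k. \tag{2}$$
Both choices are possible because $R$ is subexponential. For (2), note that $N_k\log d_k\le\rho_k^3n/2$ throughout the stated range once $d_k$ is large.

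For $k\ge3$ and each *level* $j$ with $N_{k-2}\le2^j<N_k$, set
$$s_{k,j}=\lceil4\varepsilon_k2^j\rceil,\qquad m_{k,j}=\lceil R(2^j)d_k/\varepsilon_k\rceil,\qquad \delta_{k,j}=m_{k,j}\varepsilon_k/d_k .$$
By (1) and (2),
$$s_{k,j}\le5\varepsilon_k2^j\le N_k\le\frac{d_k}4,\qquad \rho_kd_k\le m_{k,j}\le\frac{d_k}4,\qquad R(2^j)\le\delta_{k,j}\le2R(2^j). \tag{3}$$

The $k$th *family* consists of the following collections.

- $\mathcal G_k$ contains all unions of a balanced subset of $\mathcal X_{k-1}$ and a balanced subset of $\mathcal X_k$.
- For each level $j$, $\mathcal B_{k,j}$ contains all sets $F\cup I\cup J\cup\{u_j\}$ such that $F\subseteq\mathcal X_{k-1}$ is balanced, $I\subset A_k$ has size $s_{k,j}$, and $J\subset B_k$ has size $s_{k,j}+m_{k,j}$.

Let $\mathcal H$ be the union of $\mathcal K$ and all families. The reference weight is $0$ on $\mathcal G_k$ and $-\delta_{k,j}$ on $\mathcal B_{k,j}$. Each level occurs in at most two families, so $\mathcal H$ is admissible.

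Informally, a concept of level $j$ has excess about $R(2^j)$, which it can hide on unsampled points of $B_k$. However, it can fit only about $\varepsilon_k2^j$ points of $A_k$. Once $n\gg2^j$, the pinned weights supply more points than that, whatever the noise.

**Lemma 9.** *Let $w_P=tw_0$ with $t\in(0,50)$. If $\varepsilon_k\le t^2/100$ and $2^j\le tn/50$, then $\mathcal B_{k,j}$ contains an empirical minimizer with probability at most $R(n)/n$.*

Let $P_0$ have weight $w_0$, no noise on the blocks, and noise mass $\gamma2^{-j}$ at $u_j$, where $\gamma=97/99$. Under $P_0$, the freedom in $F$ draws ERM to a family in which the level $\lfloor\log_2n\rfloor$ is available. The points $u_j$ then break the ties between levels.

**Lemma 10.** *For all large $n$, with probability at least $1/200$ under $P_0$, every empirical minimizer lies in some $\mathcal B_{k,j}$ with $2^j\le n$.*

*Proof of Theorem 3.* Let $P\in\mathcal P_{h^*}$. If $P$ has a gap, Theorem 4 gives an exponential bound, which is $O(R(n))$. Otherwise $w_P=tw_0$ by Lemma 8, and only the collections $\mathcal B_{k,j}$ have positive excess. We split them into three groups.

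- Those with $2^j>tn/50$ have excess at most $100R(tn/50)$, by (3).
- At most $2n$ have $2^j\le tn/50$ and $\varepsilon_k\le t^2/100$. By Lemma 9, they contribute at most $2R(n)$.
- The rest comprise finitely many concepts, each of negative weight. By Hoeffding's inequality, the probability that one of them scores at least $W(\emptyset)=0$ is exponentially small.

Hence $\mathcal E(n,P)\le CR(tn/50)$. The second claim follows from Lemma 10, since $\delta_{k,j}\ge R(2^j)\ge R(n)$. Finally, $\mathcal B_{k,j}$ shatters $A_{k-1}$, and under $P_0$ its members have excess in $(0,\varepsilon_k/4]$. Letting $k\to\infty$ shows that both conditions fail. ∎

## 5. Exponential rates

In this section we prove Theorem 4 and Corollary 5. The lower bound rests on a change of measure, given in Appendix B.

**Lemma 11.** *Let $\mathcal X$ be countable, suppose $P$ has no gap, and let $\theta\in(0,1/4)$. Some $h\in\mathcal H$ of positive excess is an empirical minimizer with probability at least $\frac12(1-2\theta)^n$ for all large $n$.*

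*Proof of Theorem 4.* Let $P_n$ be the empirical distribution. Every empirical minimizer has excess at most $\|P_n-P\|_1$. If all positive excesses are at least $\epsilon$, then $\mathcal E(n,P)\le\mathbb P(\|P_n-P\|_1\ge\epsilon)$, and Lemma 15 applies.

If there is no gap, consider a *pessimistic* ERM, whose excess is always at least half the supremum over empirical minimizers. Lemma 11 gives $\liminf_n n^{-1}\log\mathcal E(n,P)\ge\log(1-2\theta)$. Now let $\theta\to0$. ∎

*Proof of Corollary 5.* Subexponential rates are realized by Theorem 3. For $R(n)=e^{-\Theta(n)}$, take all classifiers on two points and $h^*\equiv1$. Every distribution has a gap. If $P$ is supported on one point, with label $1$ having probability $3/4$, then $\mathcal E(n,P)\ge4^{-n}/2$.

Conversely, let $R$ be tight and let $P$ witness the lower bound. If $P$ has no gap, the upper bound for $P$ and Theorem 4 show that $R$ is subexponential. If $P$ has a gap, the lower bound and Theorem 4 give $R(n)\le e^{-\Omega(n)}$. In that case, some sample of size $n_0$ and probability $\pi>0$ has an empirical minimizer of positive excess. Repeating this sample $m$ times preserves the minimizers, so the pessimistic ERM has $\mathcal E(mn_0,P)\ge c\pi^m$. The upper bound and monotonicity give $R(n)\ge e^{-O(n)}$. ∎

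**Example 2 (Countability is needed in Theorem 4).** Let $\mathcal X=[0,1)\cup\{z_1,z_2,\dots\}$. Put mass $1/2$ uniformly on $[0,1)$ with label $1$, and mass $2^{-i-1}$ on $(z_i,0)$. Let $\mathcal H$ contain the sets $\{z_i\}$ and $I\cup\{z_i\}$, where $I$ ranges over the dyadic intervals of length $2^{-i}$. The latter sets are optimal and $\{z_i\}$ has excess $2^{-i-1}$, so there is no gap. Yet $\{z_i\}$ is an empirical minimizer only if the sample misses $[0,1)$. Hence $\mathcal E(n,P)\le2^{-n}$.

## 6. Rates of VC classes

In this section we prove Theorem 6, with the lemma proofs deferred to Appendix C. Fix $\alpha>1/2$ and put
$$r_k=k^2,\qquad N_k=\Big\lceil\big(2^{r_k}r_k^{3/2}\big)^{1/(\alpha-1/2)}\Big\rceil .$$
Let $d_k$ be the least multiple of $100$ that is at least $\varepsilon_kr_k^{3/2}N_k^{1/2}$, and let $\delta_k=\varepsilon_k/d_k$. Both $r_k$ and $1/\varepsilon_k$ are $N_k^{o(1)}$. Therefore $d_k/r_k\to\infty$, and
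$$\delta_k\le r_k^{-3/2}N_k^{-1/2},\qquad \delta_k\sim r_k^{-3/2}N_k^{-1/2},\qquad 2^{-r_k}\delta_k\sim N_k^{-\alpha}. \tag{4}$$

For all $k\ge k_*$, where $k_*\ge2$ is sufficiently large, choose $b_k\in B_k\setminus B_k'$ and disjoint *cells*
$$\Gamma_{k,1},\dots,\Gamma_{k,r_k}\subset\mathcal X_k\setminus(A_k'\cup B_k'\cup\{b_k\}).$$
Each cell has $\ell_k+1$ points of $A_k$ and $\ell_k$ points of $B_k$, where $\ell_k=\lfloor d_k/(2r_k)\rfloor\ge1$. Let $\mathcal H$ consist of $\mathcal K$, the sets $D_k=\{b_k,u_k\}$, and the sets $D_k\cup\Gamma_{k,i}$.

This class is admissible. Lemma 17 with $Z=U\cup\{b_k:k\ge k_*\}$ gives $\mathrm{VC}(\mathcal H)\le3$. The only members of nonzero reference weight are the $D_k$, with $w_0(D_k)=-\delta_k$.

For $D_k$ to be selected, all $r_k$ cells must have nonpositive score. The pinned mass keeps the cells from being empty, so this costs a factor of about $2^{-r_k}$ regardless of the noise.

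**Lemma 12.** *If $w_P=tw_0$ with $t>0$, then every ERM algorithm satisfies $\mathcal E(n,P)=o(n^{-\alpha})$.*

**Lemma 13.** *For each $\nu\in(0,1/10]$ there are $q(\nu)>0$ and $k(\nu)\ge k_*$ with the following property. Let $k\ge k(\nu)$ and $w_P=w_0$. Suppose that $P$ has noise mass $\nu$ at each of $u_k$ and $b_k$, and at least $\nu$ at $u_1$. Suppose also that the noise in each cell $\Gamma_{k,i}$ has mass $\nu/r_k$ and sits at a single point. Then, at sample size $N_k$, the set $D_k$ is an empirical minimizer with probability at least $q(\nu)2^{-r_k}$.*

*Proof of Theorem 6.* The upper bound follows from Lemmas 8 and 12 and Theorem 4.

Given $T=o(n^{-\alpha})$, let $\nu_l=2^{-l}/10$ for $l\ge1$. By (4), we can choose increasing indices $k_l\ge k(\nu_l)$ such that
$$q(\nu_l)\,2^{-r_{k_l}}\delta_{k_l}\ge T(N_{k_l}).$$
Start with the clean mass $2/99$. For each $l$, place total noise mass $3\nu_l$ on $u_{k_l}$, $b_{k_l}$ and the cells of block $k_l$, as in Lemma 13. Put the remaining mass, which exceeds $1/2$, as noise at $u_1$. The resulting $P$ lies in $\mathcal P_{h^*}$. An ERM that prefers $D_k$ at sample size $N_k$ satisfies $\mathcal E(N_{k_l},P)\ge T(N_{k_l})$ for every $l$. ∎

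## 7. Bayes-dependent rates

The counterexample in this section places the large shattered sets where the best concept disagrees with the Bayes classifier.

*Proof of Theorem 7.* Let $\mathcal X$ be the disjoint union of $Z=\{z_1,z_2,\dots\}$ and sets $F_k$ of size $k$. The class consists of $Z$ and, for each *index* $k$, all sets $(Z\setminus\{z_k\})\cup I$ with $I\subseteq F_k$. Let $h\equiv1$.

The points $z_1,z_2,\dots$ form an eluder sequence centered at $h$. No concept omits two points of $Z$, so every shattered pair meets some $F_k$. Only finitely many concepts agree with $h$ on such a pair. Thus there is no infinite VC-eluder sequence centered at $h$.

Given $R\to0$, put $\nu_l=10^{-l}$. Choose increasing $n_l$ with $R(n_l)\le\nu_l/20$ and $\nu_ln_l\ge l$, and let $k_l=ln_l^2$. Define $P$ as follows:

- put mass $\nu_l$ uniformly on $F_{k_l}$, with label $1$ having probability $0.51$;
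- put mass $\nu_l/10$ on $(z_{k_l},1)$;
- put the remaining mass on $(z_1,1)$.

Then $h$ is the almost everywhere unique Bayes classifier, and $Z$ is optimal in the class. Every concept of index $k_l$ has excess at least $0.1\nu_l-0.02\nu_l=0.08\nu_l$.

Let $n=n_l$. By a union bound and Chebyshev's inequality, the following hold with probability tending to one:

- no point of $F_{k_l}$ is sampled twice;
- at least $0.45\nu_ln$ examples in $F_{k_l}$ have label $1$;
- at most $0.15\nu_ln$ examples fall on $z_{k_l}$;
- at most $0.2\nu_ln$ examples fall in $\bigcup_{i>l}F_{k_i}$.

Some concept of index $k_l$ then scores at least $W(Z)+0.3\nu_ln$, and only the indices $k_1,\dots,k_l$ can reach this score. Hence every ERM has $\mathcal E(n_l,P)\ge(0.08-o(1))\nu_l\ge R(n_l)$ for large $l$. ∎

## 8. Conclusion and Future Work

On countable spaces, the only gap among tight target-dependent rates of agnostic ERM lies between $e^{-n}$ and $e^{-o(n)}$. The requirement that $h^*$ be optimal is an infinite system of linear inequalities, and a class can use it to prescribe its own learning curve.

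Several questions remain open. We do not know whether Condition 1 is necessary for exponential rates for UGC classes on uncountable spaces; Example 2 rules out a proof for one distribution at a time. We have not determined the full set of rates for VC classes, or whether Theorem 6 holds in dimension below three. Theorem 7 also reopens the problem of characterizing the Bayes-dependent rate $o(n^{-1/2})$.

## Appendix A. Missing proofs from Section 4

*Proof of Lemma 9.* We drop the indices from $s,m,d,\varepsilon,\delta,\rho$. Note that $n\ge2^j\ge N_{k-2}$, and that $s\le t\varepsilon n/10$ by (3).

Suppose $F\cup I\cup J\cup\{u_j\}\in\mathcal B_{k,j}$ is an empirical minimizer. For every $M\subset A_k\setminus I$ of size $m$, the set $F\cup I\cup M\cup J$ lies in $\mathcal G_k$. Therefore
$$W(M)\le W(u_j)\qquad\text{for all such }M. \tag{5}$$

*Case $n\le m$.* Let $\xi$ be the number of $a\in A_k$ with $W(a)>0$, so that $\xi\le n\le m$. At least $d-s-n\ge m$ points of $A_k\setminus I$ are unsampled. We may therefore let $M$ contain all points of positive score in $A_k\setminus I$, padded with unsampled points. Then (5) gives
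$$\xi-W(u_j)\le s\le t\varepsilon n/10 .$$

A point $a\in A_k$ has positive score if it receives a clean example and its noise examples have nonnegative total sign. Given the locations and types of all examples, the latter event has probability at least $1/2$. Since $nt\varepsilon/d\le1$ and $\mathbb EW(u_j)=0$,
$$\mathbb E[\xi-W(u_j)]\ge\frac d2\Big(1-\big(1-t\varepsilon/d\big)^n\Big)\ge\frac{t\varepsilon n}4 .$$
Replacing one example changes $\xi-W(u_j)$ by at most $2$. McDiarmid's inequality and (1) at index $k-2$ bound the probability by
$$\exp\Big(-\frac{(0.15\,t\varepsilon n)^2}{2n}\Big)\le e^{-t^2\varepsilon^2n/100}\le e^{-\varepsilon^3n}\le\frac{R(n)}n .$$

*Case $n>m$.* Averaging (5) over $M$ gives
$$\frac m{d-s}W(A_k\setminus I)-W(u_j)\le0 .$$
For fixed $I$, the left side is a sum of $n$ i.i.d. variables in $[-1,1]$, each of mean $t\delta\ge t\rho$. There are at most $d^{N_k}$ choices of $I$. Since $\rho\le\varepsilon\le t^2/2$ and $n\ge\rho d$, Hoeffding's inequality and (2) bound the probability by
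$$d^{N_k}e^{-t^2\rho^2n/2}\le d^{N_k}e^{-\rho^3n}\le R(n)/n .\qquad∎$$

*Proof of Lemma 10.* Define $k$ and $j$ by $N_{k-1}\le n<N_k$ and $2^j\le n<2^{j+1}$. Since $N_{k-1}$ is a power of two, level $j$ occurs in both families $k$ and $k+1$. Put $\Delta=\varepsilon_kn/10$, and let $Y_i\sim\mathrm{Bin}(n,\varepsilon_i)$ count the examples in $A_i$. By (1),
$$\varepsilon_{k+1}^3n\ge1+\sum_{i\le k-2}d_i. \tag{6}$$

Each of the following events has probability tending to one.

**(a)** $W(D)\le\Delta$ for all $D\in\mathcal K$. This follows from Lemmas 16 and 17, because $\sqrt n=o(\Delta)$ by (6).

**(b)** $\sum_{x\in\mathcal X_1\cup\dots\cup\mathcal X_{k-2}}|W(x)-nw_0(x)|\le\Delta$. By Cauchy–Schwarz and (6), the expectation of the sum is at most $(2n\sum_{i\le k-2}d_i)^{1/2}=o(\Delta)$.

**(c)** $9\Delta\le Y_k\le2\varepsilon_kn$, $\ Y_{k+1}\le2\varepsilon_{k+1}n$, and $\sum_{i>k}Y_i\le\Delta$. This follows from Chebyshev's inequality, because $\varepsilon_{k+1}n\to\infty$.

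We also require a fourth event.

**(d)** Exactly one example falls in $\{u_i:i\ge j\}$, and it is $(u_j,1)$.

The probability of (d) is
$$n\gamma2^{-j-1}(1-\gamma2^{1-j})^{n-1}\ge\frac\gamma2(1-2^{1-j})^{2^{j+1}}\longrightarrow\frac{\gamma}{2e^4}>\frac1{120}.$$
So for large $n$, all four events hold with probability at least $1/200$. Assume that they do. Let $G_i\ge0$ be the largest score of a balanced subset of $\mathcal X_i$. Under $P_0$, scores are nonnegative on $A_i$ and nonpositive on $B_i$.

*Families $i\in\{k,k+1\}$.* We have $Y_i\le4\varepsilon_i2^j\le s_{i,j}$ and $s_{i,j}+m_{i,j}+n\le d_i$. Hence we can choose $I$ to contain all sampled points of $A_i$, and $J$ to avoid all sampled points of $B_i$. Some member of $\mathcal B_{i,j}$ thus scores $G_{i-1}+Y_i+1$. By (d), the members of $\mathcal G_i$, and those of $\mathcal B_{i,j'}$ with $j'>j$, score at most $G_{i-1}+Y_i$. They are not empirical minimizers. Also, the best score in $\mathcal H$ exceeds $G_{k-1}+9\Delta$.

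*All other members.* By (a), skeleton members score at most $\Delta$, and this includes each $\{u_l\}$. By (c), members of families $i\ge k+2$ then score at most $2\Delta$. In a family $i\le k-1$, a set $I\cup J$ can be balanced by adding points of $A_i$, which does not lower its score. So all members of that family score at most $G_{i-1}+G_i+\Delta$. By (b), $G_l\le\Delta$ for $l\le k-2$, so this is at most $G_{k-1}+3\Delta$.

Every empirical minimizer therefore lies in $\mathcal B_{k,j'}$ or $\mathcal B_{k+1,j'}$ for some $j'\le j$. ∎

## Appendix B. Missing proofs from Section 5

*Proof of Lemma 11.* Write $z=(x,y)$ and $\ell_g(z)=\mathbb 1\{g(x)\ne y\}$. Since there is no gap and the space is countable, we can choose $h\in\mathcal H$ with excess $\epsilon>0$ so small that
$$L=\{z:P(z)<2\epsilon/\theta\}$$
satisfies $P(L)\le\theta$. Define $\varphi=\ell_h$ on $L$ and $\varphi=\theta\ell_h$ off $L$. Put
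$$\kappa=\sum_z(1-\varphi(z))P(z)\in[1-2\theta,1],\qquad Q=(1-\varphi)P/\kappa .$$

Let $g\in\mathcal H$. Suppose first that $g$ errs at every $z\notin L$ at which $h$ errs. Then $\ell_g\ge\ell_h$ on the support of $Q$, so $g$ never beats $h$ on a sample from $Q$.

Otherwise there is $z_0\notin L$ at which $h$ errs and $g$ does not. Since $\varphi\,(\ell_h-\ell_g)\ge0$ everywhere,
$$\kappa\big(\mathrm{er}_Q(g)-\mathrm{er}_Q(h)\big)=\mathrm{er}_P(g)-\mathrm{er}_P(h)+\sum_zP(z)\varphi(z)\big(\ell_h(z)-\ell_g(z)\big)\ge-\epsilon+\theta P(z_0)\ge\epsilon .$$

Thus $h$ is an empirical minimizer for any sample from $Q$ whose empirical distribution is within $\ell_1$-distance $\epsilon$ of $Q$. By Lemma 15, this has $Q^n$-probability at least $1/2$ for large $n$. Finally, $P^n\ge\kappa^nQ^n$ pointwise. ∎

## Appendix C. Missing proofs from Section 6

*Proof of Lemma 12.* Let $\psi_k(n)=n^\alpha\delta_k\,\mathbb P(D_k\text{ is an empirical minimizer})$, so that $n^\alpha\mathcal E(n,P)\le t\sum_k\psi_k(n)$. Comparison with $\emptyset$ and Hoeffding's inequality give
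$$\psi_k(n)\le n^\alpha\delta_ke^{-t^2\delta_k^2n/2}. \tag{7}$$
In particular, $\psi_k(n)\to0$ for each fixed $k$.

Let $\nu_k=P_{\mathcal X}(\mathcal X_k)$, which is positive and tends to zero. Below, $C,c>0$ depend only on $t$ and $\alpha$. We claim that there is a summable sequence $\beta_k$ such that, for all large $k$ and all $n$,
$$\psi_k(n)\le\beta_k+Cx^\alpha e^{-c\sqrt{x/\nu_k}},\qquad x=n/N_k. \tag{8}$$
We drop the index $k$ and consider three ranges of $n$.

*Range $n\le N^{1/(4\alpha)}$.* Here $\psi\le N^{1/4}\delta\le N^{-1/4}$.

*Range $n\ge r^5N$.* By (4) and (7), $\psi\le Cx^\alpha2^re^{-cx/r^3}$. For large $k$ this decreases in $x\ge r^5$, so it is at most $Cr^{5\alpha}2^re^{-cr^2}$.

*The intermediate range.* If $D_k$ is an empirical minimizer, then $W(\Gamma_i)\le0$ for all $i$. Let $p_i=P_{\mathcal X}(\Gamma_i)$, and let $K_i$ count the examples in $\Gamma_i$. The clean mass gives
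$$p_i\ge t(2\ell+1)\delta\ge t\varepsilon/(2r)=N^{-o(1)} .$$
For large $k$, the Chernoff bound shows that all $K_i\ge np_i/2$, except with probability $re^{-nt\varepsilon/(16r)}\le n^{-\alpha}$. The exceptional event contributes at most $\delta$ to $\psi$.

Condition on counts with all $K_i\ge np_i/2$. The scores $W(\Gamma_i)$ are then independent. Each is a sum of $K_i$ i.i.d. signs with mean $\theta_i=t\delta/p_i\le1/3$. Put $z_i=\min\{1,\theta_i\sqrt{K_i}\}$. For large $k$, the Berry–Esseen error is at most $1/(4r)$. The standard normal hazard rate exceeds $1/2$ on $[0,\infty)$, so $\Phi(-z)\le\frac12e^{-z/2}$ there. Hence
$$\mathbb P\big(W(\Gamma_i)\le0\mid K_1,\dots,K_r\big)\le\frac12e^{-z_i/2}+\frac1{4r}\le\frac12e^{-z_i/2}\Big(1+\frac1r\Big).$$
At least $r/2$ cells have $p_i\le2\nu/r$. For these, by (4),
$$\theta_i\sqrt{K_i}\ge t\delta\sqrt{\frac{nr}{4\nu}}\ge\frac cr\sqrt{\frac x\nu}.$$
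The product of the conditional probabilities is therefore at most $e\,2^{-r}\big(e^{-r/4}+e^{-c\sqrt{x/\nu}}\big)$, after decreasing $c$. Since $n^\alpha\delta2^{-r}\le Cx^\alpha$ and $x\le r^5$,
$$\psi\le\delta+Cr^{5\alpha}e^{-r/4}+Cx^\alpha e^{-c\sqrt{x/\nu}} .$$
As $r_k=k^2$, the three ranges together prove (8).

Fix a large $k_0$, and put $\bar\nu=\sup_{k\ge k_0}\nu_k$ and $v_k=n/(\bar\nu N_k)$. Since $N_{k+1}\ge2N_k$ for large $k$, the sum $\sum_{k\ge k_0}v_k^\alpha e^{-c\sqrt{v_k}}$ is bounded by a constant depending only on $\alpha$ and $c$. Thus (7) and (8) give
$$\limsup_{n\to\infty}\sum_k\psi_k(n)\le\sum_{k\ge k_0}\beta_k+C\bar\nu^{\alpha}.$$
The right side tends to zero as $k_0\to\infty$. ∎

*Proof of Lemma 13.* We drop the index $k$ from $N,r,\delta,\varepsilon$ and the cells. Let $a_i$ be the noisy point of $\Gamma_i$, and let $L=\{u_1,u_k,b_k,a_1,\dots,a_r\}$. For $x\in L$, let $K_x$ be the number of noise examples at $x$, and let $V_x$ be the sum of their signs. Write
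$$W(D)=W'(D)+\sum_{x\in D\cap L}V_x ,$$
so that $\mathbb EW'(D)=Nw_0(D)$.

There is an absolute constant $\Lambda\ge1$ such that, for $k$ large in terms of $\nu$, the following hold together with probability at least $1/2$.

1. $|W'(D)-Nw_0(D)|\le\Lambda\sqrt N$ for all $D\in\mathcal H$. By Lemma 16 and Markov's inequality, this has probability at least $3/4$.
2. $W'(\Gamma_i)\le2\sqrt Nr^{-3/2}$ for all $i$. The means equal $N\delta\le\sqrt Nr^{-3/2}$, and the variances sum to at most $2\varepsilon N$. The failure probability is thus at most $2\varepsilon r^3\to0$.
3. $K_x\ge N\nu/2$ for $x\in\{u_1,u_k,b_k\}$, and $K_{a_i}\ge N\nu/(2r)$ for all $i$. By the Chernoff bound, the failure probability tends to zero.

These events do not involve the labels of the noise examples on $L$. Condition on everything else, and assume that they hold. The $V_x$ are then independent sums of fair signs. Consider the event
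$$V_{u_k},V_{b_k}\ge4\Lambda\sqrt N,\qquad V_{u_1}\le-4\Lambda\sqrt N,\qquad V_{a_i}\le-2\sqrt Nr^{-3/2}\ \text{ for all }i. \tag{9}$$
By Berry–Esseen, for large $k$ each of the first three requirements has probability at least $\frac12\Phi(-4\Lambda\sqrt{2/\nu})$. Each of the last $r$ has probability at least
$$\Phi\Big(-\frac{\sqrt{8/\nu}}r\Big)-\frac1r\ge\frac12\Big(1-\frac{C_\nu}r\Big).$$
So (9) has conditional probability at least $2q(\nu)2^{-r}$, for some $q(\nu)>0$ and all large $k$.

It remains to check that $D_k$ has the largest score under (9). Put $V=V_{u_k}+V_{b_k}$. Since $N\delta\le\sqrt N$, we have $W(D_k)\ge V-2\Lambda\sqrt N$. The other members fall into three groups.

- A member missing $u_k$ or $b_k$ scores at most $\Lambda\sqrt N+\max\{V_{u_k},V_{b_k}\}\le V-3\Lambda\sqrt N$.
- The member $\mathcal X$ contains $u_1$, so it also scores at most $V-3\Lambda\sqrt N$.
- A member $D_k\cup\Gamma_i$ scores at most $W(D_k)$, because $W(\Gamma_i)=W'(\Gamma_i)+V_{a_i}\le0$. ∎

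## Appendix D. Technical Lemmas

**Lemma 14 (Standard inequalities; Boucheron et al., 2013; Feller, 1971).**

- *(McDiarmid.) If changing one of $n$ independent arguments changes $f$ by at most $b$, then each of $\mathbb P(f-\mathbb Ef\ge a)$ and $\mathbb P(f-\mathbb Ef\le-a)$ is at most $e^{-2a^2/(nb^2)}$, for $a>0$.*
- *(Hoeffding.) A sum of $n$ i.i.d. variables in $[-1,1]$, each of mean $\mu>0$, is nonpositive with probability at most $e^{-n\mu^2/2}$.*
- *(Chernoff.) $\mathbb P(\mathrm{Bin}(n,p)\le np/2)\le e^{-np/8}$.*
- *(Berry–Esseen.) Let $V$ be a sum of $K$ i.i.d. signs with mean $\theta\in[0,1/2]$, and let $\Phi$ be the standard normal distribution function. For an absolute constant $C$ and all $v$,*
$$\Big|\mathbb P(V\le v)-\Phi\Big(\frac{v-\theta K}{\sqrt{K(1-\theta^2)}}\Big)\Big|\le\frac C{\sqrt K}.$$

**Lemma 15.** *For a distribution $P$ on a countable set and $\epsilon>0$, we have $\mathbb P(\|P_n-P\|_1\ge\epsilon)\le e^{-\epsilon^2n/8}$ for all large $n$.*

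*Proof.* By dominated convergence, $\mathbb E\|P_n-P\|_1\le\sum_z\min\{2P(z),\sqrt{P(z)/n}\}\to0$. Apply McDiarmid's inequality with $b=2/n$ and $a=\epsilon/2$. ∎

**Lemma 16 (VC bound).** *Let $(x_i,\sigma_i)$ be i.i.d. in $\mathcal X\times\{-1,0,1\}$, and let $\mathcal C$ be a countable class with $\mathrm{VC}(\mathcal C)\le3$. For an absolute constant $C$,*
$$\mathbb E\sup_{D\in\mathcal C}\Big|\sum_{i=1}^n\big(\sigma_i\mathbb 1_D(x_i)-\mathbb E[\sigma_i\mathbb 1_D(x_i)]\big)\Big|\le C\sqrt n .$$

This is the usual bound for VC classes of sets (Boucheron et al., 2013, Chapter 13), applied to $\{D\times\{1\}:D\in\mathcal C\}$ and $\{D\times\{-1\}:D\in\mathcal C\}$.

**Lemma 17.** *Call a member of $\mathcal C$ large if it differs from $\mathcal X$ and has at least three points. Suppose that, for some $Z\subseteq\mathcal X$, each point outside $Z$ lies in at most two large members, and no large member contains three points of $Z$. Then $\mathrm{VC}(\mathcal C)\le3$. In particular, $\mathrm{VC}(\mathcal K)\le3$.*

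*Proof.* Suppose a four-point set is shattered. Its four three-point subsets are traces of distinct large members, so each of its points lies in at least three large members. All four points therefore lie in $Z$, contradicting the second assumption. For $\mathcal K$, take $Z=\emptyset$: the large members are the links, and each point lies in at most two of them. ∎
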